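# On the Number and the Largest Pseudo-Weights of Minimal Pseudo-Codewords from Projective Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the pseudo-weight histograms of the minimal pseudo-codewords of the Tanner graph of $\mathrm{PG}(2,q)$, $q=2^s$, look like for large $q$. With $n=q^2+q+1$, we show that there are $2^{\Theta(n)}$ minimal pseudo-codewords, and that almost all of them have support size $\Theta(n)$ but AWGNC pseudo-weight only $\Theta(q)$. Their largest BSC pseudo-weight is $(1/4+o(1))n$. Their largest AWGNC pseudo-weight is $\Theta(q^{3/2})$, and it is $(1+o(1))q^{3/2}$ for square $q$. This disproves a conjecture of Smarandache and Wauer.

## 1 Introduction

Let $q=2^s$ and $n=q^2+q+1$. The line-point incidence matrix of $\mathrm{PG}(2,q)$ is a parity-check matrix of the type-I PG-LDPC code [1]. This binary code has length $n$, redundancy $3^s+1$, and minimum distance $q+2$. Its behavior under linear programming (LP) decoding is governed by the following cone. We index vectors by points and write $\omega(L)=\sum_{x\in L}\omega_x$.

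**Definition 1** ([2, 3]). The *fundamental cone* $\mathcal K$ consists of the vectors $\omega\in\mathbb R^n$ with
$$\omega_x\ge 0\quad\text{and}\quad \omega(L)\ge 2\omega_x\qquad\text{for all lines }L\text{ and all }x\in L. \tag{1}$$
Its elements are *pseudo-codewords*. Those that span an edge of $\mathcal K$ are *minimal*, and we count them up to positive scaling. □

Thus a non-zero $\omega\in\mathcal K$ is minimal exactly when the inequalities that are tight at $\omega$, read as equations, have a one-dimensional solution space.

We use the three pseudo-weights of [4]. For the additive white Gaussian noise channel and the binary erasure channel they are
$$w^{\rm AWGNC}(\omega)=\|\omega\|_1^2/\|\omega\|_2^2,\qquad w^{\rm BEC}(\omega)=|\operatorname{supp}(\omega)|.$$
For the binary symmetric channel, let $F(i)$ be the sum of the $i$ largest components of $\omega$, interpolated linearly between integers. Then $w^{\rm BSC}(\omega)=2e$, where $F(e)=\|\omega\|_1/2$. Every non-zero pseudo-codeword satisfies $q+2\le w^{\rm AWGNC}\le w^{\rm BEC}$, see [8, Th. 3.2].

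Vontobel and Smarandache [5, Fig. 1] display the histograms of these pseudo-weights over all minimal pseudo-codewords for $q=4$; see also [6, 7]. That work concentrates on the left ends of the histograms. It also notes that some minimal pseudo-codewords for $q=4$ have BSC pseudo-weight $12$, whereas those that are effective for the BSC have pseudo-weight at most $2q+2$.

We ask about the rest of the picture for large $q$. How many minimal pseudo-codewords are there, where do most of them lie, and how far to the right do the histograms extend? The only earlier work we know of in this direction concerns the right ends for the BEC and the AWGNC.

**Example 2.** Assign the value $q$ to the points of one line and the value $1$ to all other points. Smarandache and Wauer [8, Th. 3.12] showed that this is a minimal pseudo-codeword, so the largest BEC pseudo-weight is $n$. Its AWGNC pseudo-weight is $(2q+1)^2/(q+2)<4q$. They conjectured that no minimal pseudo-codeword that is not a codeword has a larger one [8, Conj. 3.14]. □

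Our answers are as follows. All asymptotic notation refers to $q=2^s\to\infty$.

- There are $2^{\Theta(n)}$ minimal pseudo-codewords. All but an exponentially small fraction have BEC pseudo-weight $\Theta(n)$ and AWGNC pseudo-weight $\Theta(q)$.
- Their largest BSC pseudo-weight is $(1/4+o(1))n$.
- Their largest AWGNC pseudo-weight is at most $q^{3/2}+q+\sqrt q+\frac12$. It exceeds $q^{3/2}$ for even $s$ and is at least $(\sqrt2/3-o(1))q^{3/2}$ for odd $s$.

Sec. 2 proves the upper bounds on pseudo-weights, and Sec. 3 gives the constructions. Sec. 4 counts the minimal pseudo-codewords and describes the typical ones. Sec. 5 lists what remains open.

## 2 Upper Bounds on the AWGNC and BSC Pseudo-Weight

In this section we bound both pseudo-weights of a minimal pseudo-codeword in terms of its support size. For a set of $\tau$ lines, let $d_x$ be the number of them through the point $x$. Since two lines meet in exactly one point,
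$$\sum_x d_x=(q+1)\tau,\qquad \sum_x d_x^2=\tau(\tau+q),\qquad \sum_x\Big(d_x-\frac{(q+1)\tau}{n}\Big)^2\le q\tau. \tag{2}$$

**Lemma 3.** *Let $\omega$ be a minimal pseudo-codeword with support size $N$. Order the points by non-increasing value of $\omega$, and call the first point $p(L)$ of a line $L$ its leader. There is a set $T$ of $N-1$ lines such that $\omega(L)=2\omega_{p(L)}$ for $L\in T$, and these equations together with the support determine $\omega$ up to scaling.*

*Proof:* Restricted to the support, the tight line inequalities have rank $N-1$. Lines that miss the support contribute nothing.

Suppose that $L$ meets the support and $\omega(L)=2\omega_x$ for some $x\in L$. Then $\omega_x$ is the largest value on $L$. If a second point of $L$ has this value, then $L$ contains only these two support points, and their two restricted equations are equivalent. So every line contributes at most the equation of its leader. Choose $N-1$ independent equations among these. □

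Let $d_x$ refer to this set $T$, so that $\tau=N-1$. Let $t_x$ be the number of lines of $T$ with leader $x$. Adding the equations of Lemma 3 gives
$$\langle\omega,\,d-2t\rangle=0,\qquad\text{where } 0\le t_x\le d_x\le q+1\text{ and }\sum_x t_x=\tau. \tag{3}$$

**Theorem 4.** *A minimal pseudo-codeword $\omega$ with support size $N$ satisfies*
$$w^{\rm AWGNC}(\omega)\le 3q+\frac{q(q-1)^2}{N+q-1}. \tag{4}$$
*Consequently, $w^{\rm AWGNC}(\omega)\le q^{3/2}+q+\sqrt q+\frac12$.*

*Proof:* Put $w=w^{\rm AWGNC}(\omega)$ and $v=d-2t$. Then $v$ is orthogonal to $\omega$ and has component sum $(q-1)\tau$. Since $|v_x|\le d_x$, we have $\|v\|_2^2\le\tau(\tau+q)$. Bessel's inequality for the all-one vector yields
$$n\ge\frac{\langle\mathbf 1,\omega\rangle^2}{\|\omega\|_2^2}+\frac{\langle\mathbf 1,v\rangle^2}{\|v\|_2^2}\ge w+\frac{(q-1)^2\tau}{\tau+q}.$$
As $n-(q-1)^2=3q$, this is (4).

The second claim is clear if $w\le3q$. Otherwise, (4) and $w\le N$ give $(w-3q)(w+q-1)\le q(q-1)^2$. Therefore
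$$\big(w-q-\tfrac12\big)^2\le q^3+2q^2-q+\tfrac14\le q(q+1)^2.\qquad\square$$

The vector of Ex. 2 attains (4) with equality. Th. 4 is an analogue of the Bruen–Thas bound $q^{3/2}+1$ on the size of a minimal blocking set [9], with tight lines in the role of tangents.

**Theorem 5.** *A minimal pseudo-codeword $\omega$ with support size $N$ satisfies*
$$w^{\rm BSC}(\omega)\le N\Big(1-\frac Nn\Big)+O(q^{5/3})\le\frac n4+O(q^{5/3}),$$
*with an absolute implied constant.*

*Proof:* Scale so that $\|\omega\|_1=1$, and let $a=\lceil q^{5/3}\rceil$. Write $\omega=h+g$, where $h$ retains the $a$ largest components, and put $\alpha=\|h\|_1$. If $\alpha\ge1/2$, then $w^{\rm BSC}(\omega)\le2a$. So assume $\alpha<1/2$.

The components of $g$ are at most $1/a$, and hence $\|g\|_2^2\le1/a$. By (2), the Cauchy–Schwarz inequality, and (3),
$$(1-\alpha)\frac{(q+1)\tau}{n}-\sqrt{\frac{q\tau}{a}}\le\langle g,d\rangle=2\langle g,t\rangle+\langle h,2t-d\rangle\le\frac{2\tau}{a}+(q+1)\alpha.$$
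Dividing by $(q+1)(1-\alpha)$ gives $\alpha/(1-\alpha)\ge N/n-O(q^{-1/3})$.

Let $\theta=\frac12\big(1-\frac{\alpha}{1-\alpha}\big)$. The function $F$ is concave, so $F(a+\theta(N-a))\ge\alpha+\theta(1-\alpha)=1/2$. Hence $w^{\rm BSC}(\omega)\le2a+2\theta N$, and the claim follows. □

## 3 Minimal Pseudo-Codewords of Large Pseudo-Weight

For square $q$, the Hermitian unital shows that the second bound in Th. 4 is asymptotically exact.

**Theorem 6.** *If $q=r^2$, there is a minimal pseudo-codeword with $r^3+r^2$ components equal to $1$, one component equal to $r$, and all others zero. Its AWGNC pseudo-weight is $(r^2+r+1)^2/(r+2)>q^{3/2}$.*

*Proof:* Let $U=\{(x,y)\in\mathbb F_q^2: y^r+y=x^{r+1}\}$. Every vertical line contains $r$ points of $U$. The line $y=ax+b$ meets $U$ where
$$(x+a^r)^{r+1}=b^r+b+a^{r+1}.$$
The right-hand side lies in $\mathbb F_r$. So there is one intersection point if it is zero, and there are $r+1$ otherwise. In particular, the line of slope $x_0^r$ through $(x_0,y_0)\in U$ contains no other point of $U$.

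Let $O$ be the point at infinity of the vertical lines. Assign $r$ to $O$, and assign $1$ to the points of $U$ and to the other $q$ points at infinity. Then (1) holds.

The tangent at $(x_0,y_0)$ is tight, and it equates the values at $(x_0,y_0)$ and at the infinite point of slope $x_0^r$. The line $x=x_0$ is also tight, and it forces this common value to be $1/r$ times the value at $O$. The solution space is therefore one-dimensional. □

For $q=4$ this vector has twelve ones and one two, which is the type of the pseudo-codewords of BSC pseudo-weight $12$ reported in [5]. For $q=16$ its AWGNC pseudo-weight is $73.5$, while the conjectured maximum in Ex. 2 is $60.5$. Since $q^{3/2}\ge4q$ for $q\ge16$, the conjecture fails for every even $s\ge4$.

Odd $s$ and the BSC need another construction. We look for a large affine point set that has constant line sums in certain directions and supports no other function with this property, up to scaling. The Fourier transform reduces this to a spanning problem for sign vectors. A *$p$-random subset* includes each element independently with probability $p$.

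**Definition 7.** Let $m\ge2$, $k\ge1$, and $m+k<s$. Put
$$M=2^m,\qquad R=2^{m+k},\qquad K=q/2^k,\qquad \beta=4^8+R^2q^{-3/4}.$$
Given a map $\varphi:\mathbb F_2^m\to\mathbb F_2^k$, associate with $b=(b',b'')\in\mathbb F_2^m\times\mathbb F_2^k$ the vector
$$u_b=\big((-1)^{b'\cdot y+b''\cdot\varphi(y)}\big)_{y\in\mathbb F_2^m}\in\mathbb R^M.$$
We call $\varphi$ *$p$-spanning* if, after any set of at most $\beta$ indices $b$ is deleted, the vectors of a $p$-random subset of the remaining indices span $\mathbb R^M$ with probability at least $1-2q^{-3}$. □

**Lemma 8.** *If some $\varphi$ is $p$-spanning, there is a minimal pseudo-codeword $\mathbf 1_X+K\mathbf 1_D$, where $X$ is a set of $qK$ affine points and $D$ is a set of points at infinity with*
$$|D|\le M+p(q+1)+2\sqrt{p(q+1)}.$$

*Proof:* For $f:\mathbb F_q^2\to\mathbb R$, let $\hat f(\xi)=\sum_xf(x)(-1)^{\operatorname{Tr}(\xi\cdot x)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The *slope* of $\xi\ne0$ is $\xi_2/\xi_1\in\mathbb F_q\cup\{\infty\}$. In this proof we use it as the label of the infinite point of the parallel lines $\xi\cdot x=\text{const}$. The sums of $f$ over these $q$ lines are equal if and only if $\hat f$ vanishes at all non-zero vectors of that slope.

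*Step 1: choice of a subspace.* We claim that there is an $\mathbb F_2$-subspace $V\subset\mathbb F_q$ of size $R$ for which all the sets
$$E(a,c)=\{x\ne0:\ x+a\in V,\ x+c/x\in V\},\qquad a\in\mathbb F_q,\ c\in\mathbb F_q^*,$$
have size at most $\beta$.

Count the tuples $(a,c,x_1,\dots,x_8)$ with $x_i\in E(a,c)$ for which the 16 elements $x_i+a$ and $x_i+c/x_i$ are linearly independent over $\mathbb F_2$. For a uniformly random $V$, the expected count is at most $q^{10}(R/q)^{16}=(R^2q^{-3/4})^8$. Fix a $V$ for which the count is at most this number.

Given $a$ and $c$, build such a tuple one $x_i$ at a time. The span of the earlier elements has size at most $4^7$, and we need $x+a$, $x+c/x$, and their sum $a+c/x$ to lie outside it. The map $x\mapsto x+c/x$ is at most two-to-one, and the other two maps are injective. Thus each step excludes at most $4^8$ values. If $|E(a,c)|>4^8$, we obtain at least $(|E(a,c)|-4^8)^8$ tuples. The claim follows.

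*Step 2: the pseudo-codeword.* Let $Z=\{(z,z^2):z\in V\}$. This is an additive group whose non-zero elements have distinct slopes, all lying in $V$. Fix an isomorphism $\iota:\mathbb F_2^{m+k}\to Z$. Define the linear surjection $\pi:\mathbb F_q^2\to\mathbb F_2^{m+k}$ by $b\cdot\pi(x)=\operatorname{Tr}(\iota(b)\cdot x)$, and set
$$X=\pi^{-1}\{(y,\varphi(y)):y\in\mathbb F_2^m\}.$$
Then $|X|=Mq^2/R=qK$. Let $D_0$ consist of the slopes of the vectors $\iota(b',0)$ with $b'\ne0$. Let $D_1$ be a $p$-random subset of the slopes outside $V$. Put $D=D_0\cup D_1$ and $\omega=\mathbf 1_X+K\mathbf 1_D$.

The transform of $\mathbf 1_X$ is supported on $Z$. It vanishes at $\iota(b',0)$ for $b'\ne0$, because $\sum_y(-1)^{b'\cdot y}=0$. So every affine line through a point of $D$ contains exactly $K$ points of $X$, and it is tight.

Next, $|\ker\pi|\ge2q$, so $\ker\pi$ contains a non-zero translation in every direction. These translations preserve $X$, so every affine line meets $X$ in an even number of points. The line at infinity carries at least three non-zero values, all equal. Hence $\omega\in\mathcal K$.

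*Step 3: choice of $D_1$.* A coset $\xi+Z\ne Z$ has the form $\{(x,x^2+c):x\in a+V\}$. If $c=0$, then $a\notin V$ and none of its elements has slope in $V$. If $c\ne0$, at most $\beta$ of them do, by Step 1.

If two elements of the coset have the same slope, then so does their difference, which lies in $Z$. Thus the elements with slope outside $V$ have distinct slopes, and $D_1$ selects them independently. By hypothesis, with probability at least $1-2q^{-3}$,
$$\{u_b:\ \xi+\iota(b)\text{ has slope in }D\}\ \text{ spans }\mathbb R^M. \tag{5}$$
There are fewer than $q^2$ cosets. By Chebyshev's inequality, the asserted bound on $|D|$ fails with probability at most $1/4$. We can therefore fix $D_1$ so that this bound holds and (5) holds for a representative $\xi$ of each coset other than $Z$.

*Step 4: minimality.* Let $\omega'$ solve the equations that are tight at $\omega$, and let $f$ be its affine part. Then $f$ is supported on $X$. After subtracting a multiple of $\omega$, we may assume $\hat f(0)=0$. The tight lines now show that $\omega'$ vanishes on $D$, and that $\hat f$ vanishes at all vectors with slope in $D$. For any $\xi$,
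$$\hat f(\xi+\iota(b))=\langle g_\xi,u_b\rangle,\qquad\text{where}\quad g_\xi(y)=\sum_{\pi(x)=(y,\varphi(y))}f(x)(-1)^{\operatorname{Tr}(\xi\cdot x)}.$$
For the representatives chosen in Step 3, (5) gives $g_\xi=0$. Also $g_0=0$, because the vectors $u_{(b',0)}$ form a basis. So $\hat f$ vanishes on every coset of $Z$, and $\omega'=0$. □

We verify the spanning property with the following coupon-collector estimate.

**Lemma 9.** *Consider a finite family of vectors in $\mathbb R^M$. Suppose that, for $1\le j\le j_0$ and every $j$-dimensional subspace, at least $r_j$ members are not orthogonal to that subspace, where $r_j\ge r>0$. Let $0<\varepsilon\le1/2$ and*
$$1\ge p\ge\frac1{1-\varepsilon}\sum_{j\le j_0}\frac1{r_j}+\frac{3\ln q}{\varepsilon r}.$$
*Fix a subspace $C$ of dimension at most $j_0$. With probability at least $1-q^{-3}$, no non-zero vector of $C$ is orthogonal to all members of a $p$-random subfamily.*

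*Proof:* Let the members arrive at independent exponential times of rate one. Since $1-e^{-p}\le p$, it suffices to consider those that arrive by time $p$.

Follow the subspace of $C$ orthogonal to all arrivals so far. Conditionally on the past, the time $\sigma_j$ that it spends in dimension $j$ is exponential with rate at least $r_j$. The conditional expectation of $e^{\varepsilon r\sigma_j}$ is thus at most
$$\frac1{1-\varepsilon r/r_j}\le\exp\Big(\frac{\varepsilon r}{(1-\varepsilon)r_j}\Big).$$
Multiplying these bounds and applying Markov's inequality gives $\Pr(\sum_j\sigma_j>p)\le q^{-3}$. □

**Theorem 10.** *For odd $s\to\infty$, there are minimal pseudo-codewords of AWGNC pseudo-weight at least $(\sqrt2/3-o(1))q^{3/2}$.*

*Proof:* Take $k=(s-1)/2$ and $m=\lfloor s/8\rfloor$. Then $K=\sqrt{2q}$, $M=\Theta(q^{1/8})$, $R=\Theta(q^{5/8})$, and $\beta=o(R)$.

Let $\varphi$ be the cube map of $\mathbb F_{2^m}$, followed by a linear embedding into $\mathbb F_2^k$. For $y\ne y'$, the values $y+y'$ and $y^3+y'^3$ determine $yy'$, and hence the pair $\{y,y'\}$. So the functions $b\mapsto u_b(y)u_b(y')$, indexed by unordered pairs, are distinct non-trivial characters.

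Let $\Pi$ be the orthogonal projection onto a $j$-dimensional subspace. For uniform $b$, it follows that $\|\Pi u_b\|_2^2$ has mean $j$ and variance $2\sum_{y\ne y'}\Pi_{yy'}^2\le2j$. By the Cauchy–Schwarz inequality, it is non-zero with probability at least $j/(j+2)$.

After the deletion of at most $\beta$ indices, Lemma 9 therefore applies for large $q$ with
$$C=\mathbb R^M,\qquad r_j=\frac{(R-3\beta)j}{j+2},\qquad r=\frac R4,\qquad \varepsilon=\frac1{\ln q}.$$
It shows that $\varphi$ is $p$-spanning with $p=(1+o(1))M/R=(1+o(1))K/q$. Lemma 8 gives a minimal pseudo-codeword with $|D|\le(1+o(1))K$. Its AWGNC pseudo-weight is
$$\frac{K(q+|D|)^2}{q+K|D|}\ge\Big(\frac{\sqrt2}3-o(1)\Big)q^{3/2}.\qquad\square$$

The next proof uses two known ideas. One is the moment computation for a flat orthogonal matrix with random signs, as in [10]. The other is the uncertainty principle of Donoho and Stark [11].

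**Theorem 11.** *The largest BSC pseudo-weight of a minimal pseudo-codeword is $(1/4+o(1))n$.*

*Proof:* The upper bound is Th. 5. For the lower bound, take $k=1$, $m=2\lfloor s/8\rfloor$, and the bent function $\varphi(y)=y_1y_2+y_3y_4+\dots+y_{m-1}y_m$. Then $K=q/2$, $M=\Theta(q^{1/4})$, and $\beta=O(1)$.

After normalization, the vectors $u_{(b',0)}$ and the vectors $u_{(b',1)}$ form two orthonormal bases. Since $\varphi$ is bent, the transition matrix $Q$ has entries $\pm M^{-1/2}$. We show in two rounds that $\varphi$ is $(1/2+o(1))$-spanning.

In the first round, select each of the $2M$ vectors with probability $1/2$. Let $C'$ be the orthogonal complement of the selected vectors. For each basis, consider the map that negates its selected vectors and fixes its other vectors. Both maps fix $C'$ pointwise. So does their product $A=S_0QS_1Q^{\mathsf T}$, where $S_0$ and $S_1$ are independent uniform diagonal sign matrices.

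For $t\ge1$, expand $\operatorname{tr}A^t$ as a sum over $t$ indices of $S_0$ and $t$ indices of $S_1$. Each term has modulus $M^{-t}$. Its expectation vanishes unless, in each of the two index lists, every value occurs an even number of times. There are at most $(t^tM^{t/2})^2$ such terms, so $|\mathbb E\operatorname{tr}A^t|\le t^{2t}$. Since $A$ is orthogonal, for each fixed $J$ we obtain, in the Frobenius norm,
$$\mathbb E\dim C'\le\mathbb E\Big\|\frac1J\sum_{t=0}^{J-1}A^t\Big\|_{\rm F}^2\le\frac MJ+J^{2J}.$$
Thus $\mathbb E\dim C'=o(M)$.

Changing one selection changes $\dim C'$ by at most one. By the bounded differences inequality, $\dim C'$ exceeds its mean by $M^{2/3}$ with probability at most $\exp(-M^{1/3})\le q^{-3}$. Discarding the deleted indices adds at most $\beta$ to the dimension. So, with probability at least $1-q^{-3}$, the resulting complement $C$ has dimension at most some $j_0=o(M)$ that does not depend on the deleted set.

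For the second round, consider any $j$-dimensional subspace. Let $B_0$ and $B_1$ be the sets of vectors in the two bases that are not orthogonal to it, and let $\Pi_i$ project onto the span of $B_i$. The subspace lies in both spans, so
$$j\le\operatorname{tr}(\Pi_0\Pi_1\Pi_0)=|B_0||B_1|/M.$$
Hence $|B_0|+|B_1|\ge2\sqrt{jM}$. For large $q$, at least $r_j=\sqrt{jM}$ of these vectors survive the deletion. Apply Lemma 9 to $C$ with $r=\sqrt M$ and $\varepsilon=1/2$. An independent selection with probability
$$4\sqrt{j_0/M}+6\ln q/\sqrt M=o(1)$$
completes the span, except with probability $q^{-3}$. So $\varphi$ is $(1/2+o(1))$-spanning.

Lemma 8 now gives a minimal pseudo-codeword with $q^2/2$ ones and $|D|\le(1/2+o(1))q$ components equal to $q/2$. The large components carry less than half of the total, so
$$w^{\rm BSC}=2|D|+\frac q2\,(q-|D|)\ge\Big(\frac14-o(1)\Big)q^2.\qquad\square$$

## 4 The Number of Minimal Pseudo-Codewords

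Choosing $n-1$ tight inequalities in (1) bounds the number of minimal pseudo-codewords by $2^{O(n\log n)}$. The logarithm can be removed because only few points are leaders.

**Lemma 12.** *The number of minimal pseudo-codewords with support size $N$ is at most*
$$\binom nN\binom n{N-1}\,2^{O(q^{3/2}\log q)}.$$

*Proof:* In Lemma 3, list the distinct leaders $x_1,\dots,x_\rho$ of the lines of $T$ in the chosen order. Pick $L_i\in T$ with leader $x_i$. This line contains none of $x_1,\dots,x_{i-1}$.

With $u=\lfloor\rho/2\rfloor$, the first $u$ leaders lie on none of the last $u$ of these lines. Applying (2) to those $u$ lines gives $u\,((q+1)u/n)^2\le qu$. Hence $\rho=O(q^{3/2})$.

The leader of each line of $T$ is the first listed point on it. So the support, the set $T$, and the list determine the pseudo-codeword up to scaling. □

For the lower bound, we show that a random point set is likely to be disjoint from the support of some minimal pseudo-codeword with $\Omega(n)$ non-zero components. Any one such support is avoided with exponentially small probability, so there must be exponentially many of them.

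Split the line at infinity into sets $D$ and $D'$ of sizes $q/2$ and $q/2+1$. For $\Delta\in\{D,D'\}$, let $\mathcal V_\Delta$ be the space of real functions $h$ on the affine plane that have the same sum on all affine lines with direction in $\Delta$. That sum is $\frac1q\sum_yh(y)$. Adding the sums over the $|\Delta|$ such lines through $x$ gives
$$h(x)=\sum_y\kappa(x,y)h(y),\qquad |\kappa(x,y)|\le 1/q. \tag{6}$$
Here $\kappa(x,y)=1/q-1/|\Delta|$ if $y\ne x$ and the line $xy$ has direction in $\Delta$, and $\kappa(x,y)=1/q$ otherwise. In particular, $\|h\|_\infty\le\|h\|_1/q$.

The next lemma approximates the level sets of all such functions by few sets. Its proof is Maurey's sampling method, which is used for a related purpose in [12].

**Lemma 13.** *For every $\delta\in(0,1/2]$ there is a constant $C_\delta$ such that the following holds for large $q$. For each $\Delta\in\{D,D'\}$ and each integer $a$ with $\sqrt q\le a\le q^2$, there is a family $\mathcal F_a$ of at most $e^{\delta a}$ affine point sets with this property. Whenever $h\in\mathcal V_\Delta$, $\|h\|_1=1$, and*
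$$\theta\ge\theta_a:=\frac{C_\delta\ln(eq^2/a)}{q\sqrt a},$$
*some $S\in\mathcal F_a$ misses at most $\delta a$ points with $|h|\ge\theta$ and contains at most $\delta a$ points with $|h|\le\theta/3$.*

*Proof:* Put $\ell=\ln(eq^2/a)\ge1$ and $t=\lceil\eta a/\ell\rceil$, where $\eta>0$ is a small constant. For large $q$ we have $t\le2\eta a/\ell$. Consider the functions
$$\tilde h(x)=\frac1t\sum_{i=1}^t\pm\kappa(x,y_i).$$
Each is determined by a multiset of $t$ signed points. Their number is at most
$$(3eq^2/t)^t\le\exp\big(2\eta(2+\ln(3/\eta))\,a\big)\le e^{\delta a/2},$$
if $\eta$ is small enough in terms of $\delta$. Let $\mathcal F_a$ consist of all superlevel sets of all the functions $|\tilde h|$. For large $q$, its size is at most $(q^2+1)e^{\delta a/2}\le e^{\delta a}$.

Given $h$, draw the $y_i$ independently with distribution $|h|$, and use the signs of the values $h(y_i)$. By (6) and Hoeffding's inequality, the expected number of points with $|\tilde h-h|\ge\theta/3$ is at most
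$$2q^2e^{-tq^2\theta^2/18}\le2a\,e^{\ell-\eta C_\delta^2\ell/18}.$$
This is at most $\delta a$ if $C_\delta$ is large enough. Fix an outcome with at most $\delta a$ such points, and take $S=\{|\tilde h|\ge2\theta/3\}$. □

For $0<\gamma\le1$, comparison with an integral gives
$$\sum_{a\le\gamma q^2}\theta_a\le C_\delta I(\gamma),\qquad\text{where}\quad I(\gamma)=\int_0^\gamma\frac{\ln(e/z)}{\sqrt z}\,dz. \tag{7}$$
Note that $I(\gamma)\to0$ as $\gamma\to0$.

**Lemma 14.** *There are constants $\varepsilon,\gamma\in(0,1/2)$ such that an $\varepsilon$-random set $Y$ of affine points has the following properties with probability $1-o(1)$.*

*(a) Every $h\in\mathcal V_{D'}$ satisfies $\sum_{x\in Y}|h(x)|\le\|h\|_1/3$.*

*(b) Every non-zero $h\in\mathcal V_D$ that vanishes on $Y$ has more than $\gamma q^2$ support points.*

*Proof:* Normalize $\|h\|_1=1$. Let $h_i^*$ be the $i$-th largest value of $|h|$, with $h_i^*=0$ for $i>q^2$. By (6), any set of at most $\sqrt q$ points contributes at most $q^{-1/2}$ to $\|h\|_1$.

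(a) Use Lemma 13 with $\delta=1/2$. Choose $\varepsilon$ so small that $C_\delta I(2\varepsilon)\le1/12$ and $2^{19}\sqrt{e\varepsilon}\le1/2$. With probability $1-o(1)$ we have $|Y|\le2\varepsilon q^2$, and we assume this.

Suppose that $h$ violates (a), and let $z_a$ be the $a$-th largest value of $|h|$ on $Y$. Then some $a\ge\sqrt q$ satisfies both $z_a\ge\theta_a$ and $z_a\ge3h^*_{18a}$. Indeed, otherwise (7) would give, for large $q$,
$$\sum_az_a\le q^{-1/2}+C_\delta I(2\varepsilon)+3\sum_ah^*_{18a}\le q^{-1/2}+\frac1{12}+\frac16<\frac13.$$

Apply Lemma 13 with $\theta=z_a$. Fewer than $18a$ points have $|h|>\theta/3$, so we obtain $S\in\mathcal F_a$ with $|S|\le19a$ and $|S\cap Y|\ge a/2$. A fixed set of size at most $19a$ has such an intersection with probability at most $2^{19a}\varepsilon^{a/2}$. The union bound over $S$ and $a$ is at most $\sum_{a\ge\sqrt q}2^{-a}=o(1)$.

(b) Now use Lemma 13 with $\delta=\varepsilon/10$, and choose $\gamma$ with $C_\delta I(\gamma)\le1/2$. If $h$ violates (b), then some $a\ge\sqrt q$ has $h_a^*\ge\theta_a$, since otherwise $\|h\|_1\le q^{-1/2}+1/2$.

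Taking $\theta=h_a^*$ gives $S\in\mathcal F_a$ with $|S|\ge(1-\delta)a$ and $|S\cap Y|\le\delta a$. For a fixed set of at least this size, the probability of so small an intersection is at most
$$e^{\delta a}\,\mathbb E\,e^{-|S\cap Y|}\le\exp\big(\delta a-(1-e^{-1})\varepsilon(1-\delta)a\big)\le e^{\delta a-\varepsilon a/2}.$$
The union bound is at most $\sum_{a\ge\sqrt q}e^{-3\varepsilon a/10}=o(1)$. □

**Theorem 15.** *There is a constant $c>0$ such that, for large $q$, the number of minimal pseudo-codewords lies between $2^{cn}$ and $2^{(2+o(1))n}$.*

*Proof:* The upper bound follows by summing Lemma 12 over $N$.

For the lower bound, take $Y$ as in Lemma 14. The probability that some affine line has fewer than four affine points outside $Y$ is at most $(q^2+q)q^3\varepsilon^{q-3}=o(1)$. So, with probability at least $1/2$, there is no such line and both (a) and (b) hold. Consider such a $Y$.

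By (a), every $h\in\mathcal V_{D'}$ satisfies $|\sum_{x\in Y}h(x)|\le\frac12\sum_{x\notin Y}|h(x)|$. The Hahn–Banach theorem gives a function $\psi$ on the complement of $Y$ with $|\psi|\le1/2$ and
$$\sum_{x\notin Y}\psi(x)h(x)=\sum_{x\in Y}h(x)\qquad\text{for all }h\in\mathcal V_{D'}.$$
Put $f=0$ on $Y$ and $f=1+\psi$ on the other affine points. Then $\langle f,h\rangle=\sum_xh(x)$ for all $h\in\mathcal V_{D'}$. The indicator of an affine line with direction in $D$ belongs to $\mathcal V_{D'}$. Hence $f$ has sum $q$ on every such line.

It follows that $\omega=f+q\mathbf 1_D$ is a pseudo-codeword. The affine lines through points of $D$ satisfy (1) and are tight. Every other affine line carries at least four non-zero values, all in $[1/2,3/2]$. The line at infinity carries $q/2$ equal non-zero values.

Write $\omega$ as a sum of minimal pseudo-codewords, and let $\omega'$ be one of the summands. Every inequality that is tight at $\omega$ is tight at $\omega'$. So the affine part of $\omega'$ lies in $\mathcal V_D$ and vanishes on $Y$. It is non-zero, because it determines the values at infinity. By (b), it has more than $\gamma q^2$ support points.

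A fixed set of more than $\gamma q^2$ affine points avoids $Y$ with probability at most $(1-\varepsilon)^{\gamma q^2}$. There are therefore at least $\frac12(1-\varepsilon)^{-\gamma q^2}$ minimal pseudo-codewords. □

For comparison, a minimal codeword has weight at most $3^s+2$ (see [7, Lemma 3]), so there are only $2^{O(n^{0.8})}$ minimal codewords. Combining the count with Th. 4 locates the bulk of the AWGNC and BEC histograms.

**Corollary 16.** *There are constants $c_1,c_2>0$ such that, for large $q$, all but a fraction $2^{-c_1n}$ of the minimal pseudo-codewords satisfy*
$$w^{\rm BEC}(\omega)\ge c_2n\qquad\text{and}\qquad q+2\le w^{\rm AWGNC}(\omega)\le(3+1/c_2)\,q.$$
*For these, the ratio of the largest to the smallest positive component is $\Omega(q)$.*

*Proof:* If $c_2$ is small enough, Lemma 12 leaves at most $2^{cn/2}$ minimal pseudo-codewords with $N<c_2n$. By Th. 15, they form a fraction at most $2^{-cn/2}$. For the others, apply (4). Finally, $\|\omega\|_2^2\le\|\omega\|_\infty\|\omega\|_1$ shows that the ratio is at least $N/w^{\rm AWGNC}(\omega)$. □

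In [5, Sec. 3], a minimal pseudo-codeword $\omega$ is called *effective of the first kind* for a channel if, for some log-likelihood vector $\lambda$ of that channel, it is the only minimal pseudo-codeword with $\langle\omega,\lambda\rangle<0$. It is shown there that all minimal pseudo-codewords have this property for the AWGNC. The completion argument of that section, together with Th. 15, shows that almost none have it for the BSC.

**Corollary 17.** *Only $2^{O(q\log q)}$ minimal pseudo-codewords, a fraction $2^{-\Omega(n)}$ of the total, are effective of the first kind for the BSC.*

*Proof:* Let $\lambda\in\{\pm1\}^n$ be a witness for $\omega$. If it has more than $q+1$ negative entries, change all but $q+1$ of them to $+1$. The other minimal pseudo-codewords keep a non-negative inner product with the new $\lambda$.

The vector equal to $1$ at the remaining $q+1$ negative positions and to $1/q$ elsewhere lies in $\mathcal K$ and has inner product $-1$. So some minimal pseudo-codeword has a negative inner product, and it must be $\omega$.

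Thus $\omega$ has a witness with at most $q+1$ negative entries, and the witness determines $\omega$. □

## 5 Conclusions

A minimal pseudo-codeword with large support needs many tight lines, and many tight lines force a small AWGNC pseudo-weight. As a result, almost all minimal pseudo-codewords have AWGNC pseudo-weight within a constant factor of the minimum distance. The order of magnitude conjectured in [8] is thus correct for typical minimal pseudo-codewords, while the maximum is larger by a factor of order $\sqrt q$. For the BSC, the histogram extends to $(1/4+o(1))n$, far beyond the range in which pseudo-codewords can be effective.

Three questions remain open. For odd $s$, our bounds on the largest AWGNC pseudo-weight have the different leading constants $\sqrt2/3$ and $1$. We have not determined the exponential growth rate in Th. 15. We also do not know the order of the BSC pseudo-weight of a typical minimal pseudo-codeword.
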